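# Low-rank Covariance Estimation from Quadratic Measurements of Nearly Constant Modulus: Optimal Sample Size and the Oracle Rate

Claude

*Autonomous unpublished manuscript*

Guarantees for recovering every low-rank covariance matrix from quadratic measurements require the entries $\xi$ of the sensing vectors to satisfy $\kappa=\mathbb E\xi^4-1>0$, and they deteriorate polynomially as $\kappa\to0$. We determine how much of this deterioration is unavoidable. For $d\times d$ matrices of rank $r$, the nuclear norm and every other convex spectral penalty need at least order $\min\{rd/\kappa,d^2\}$ measurements. A different convex program, with no tuning parameter, needs only order $rd+\nu^{-1}\log d$, where $\nu$ is the probability that two entries differ in modulus. This is optimal for every sub-Gaussian law. Under a regularity condition on $\xi^2$, we also find the minimax rate in Gaussian noise and attain it in polynomial time. When the nonzero eigenvalues are large, not knowing the range of the matrix multiplies the worst-case squared error by a factor of order $(1+\kappa d)/(1+\kappa r)$.

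## 1. Introduction

Compressive covariance sketching estimates second-order statistics from a small number of energy readings. A sensor with sensing vector $a_i\in\mathbb R^d$ averages $(a_i^\top x_t)^2$ over $T$ samples and reports

$$y_i=a_i^\top\Sigma_Ta_i+\eta_i,\qquad i=1,\dots,m,$$

where $\Sigma_T$ is the sample covariance matrix. At rank $r$, nuclear norm minimization succeeds with order $rd$ readings [2, 3]. The paper [1] replaces the nuclear norm by the non-convex SCAD and MCP penalties, aiming at the accuracy of an oracle that knows the range of the matrix.

Both [1] and [2] assume that the standardized entries $\xi$ of $a_i$ satisfy $\kappa=\mathbb E\xi^4-1>0$. Some such condition is needed, since random signs cannot distinguish $e_1e_1^\top$ from $e_2e_2^\top$. But a sign modulator with small imperfections has small positive $\kappa$, and the existing guarantees are then weak. At rank one, Krahmer and Stöger [5] give the sufficient condition $m\gtrsim\kappa^{-5/2}d$, with noise amplification $\kappa^{-5/2}$. For general rank and complex entries with $4+\epsilon$ moments, Huang and Li [6] require $m\gtrsim\kappa^{-3-8/\epsilon}rd$. Both papers leave the optimality of these factors open. Guarantees free of $\kappa$ are known for signals with no dominant coordinate [4, 5]. Trace minimization separates diagonal from low-rank matrices under a similar incoherence condition [7].

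We ask whether a small $\kappa$ makes the *problem* harder or only defeats the *nuclear norm*, and what it does to the advantage of the oracle. Our contributions, for real sub-Gaussian entries, are the following.

- We introduce a convex penalty that recovers all rank-$r$ matrices from the optimal number of measurements, with no incoherence condition and no dependence on $\kappa$. Global minimizers of the SCAD and MCP objectives succeed at the same sample size.
- We prove that every convex spectral penalty needs order $\min\{rd/\kappa,d^2\}$ measurements, and that the nuclear norm attains this for regular laws. The gap between the two approaches can be as large as $d^2$ against $d$.
- For regular laws we find the minimax rates with and without knowledge of the range. For $2\le r=o(d)$ and large eigenvalues, the oracle's worst-case rate is attainable if and only if $\kappa=O(1/d)$.

Several ingredients have precedents. Our penalty is built on the averaging identity behind decoupling [10, Section 6.1], and its analysis adapts the small-ball method [11]. Debiasing followed by spectral truncation is used in [12]. Our lower bound rests on a quotient property in the sense of [13] and is related to ellipsoid fitting [7, 8]. An interpolation theorem for that problem appears in [9]. We prove the version we need directly.

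## 2. Compressive Covariance Sketching

### 2.1. The Quadratic Measurement Model

Write $y=\mathcal A(\Sigma)+\eta$, where $\mathcal A(X)=(a_i^\top Xa_i)_{i\le m}$. The entries $a_{ij}$ are independent copies of a variable $\xi$ with mean zero and variance one. With $\xi'$ another independent copy, set

$$\kappa=\mathbb E\xi^4-1,\qquad \nu=\mathbb P(\xi^2\ne\xi'^2).$$

Our target is the sketched matrix $\Sigma=\Sigma_T$. Its rank is at most that of the population covariance $\Sigma^*$, and error bounds for $\Sigma^*$ follow by adding $\|\Sigma_T-\Sigma^*\|_F$.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The diagonal and off-diagonal parts of $X$ are $X^{\rm d}$ and $X^\circ$. For symmetric $X$, expanding the square gives

$$\|X\|_\kappa^2:=\mathbb E(a^\top Xa)^2=(\operatorname{tr}X)^2+\kappa\|X^{\rm d}\|_F^2+2\|X^\circ\|_F^2.\tag{1}$$

Thus only the diagonal is weakly observed when $\kappa$ is small.

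### 2.2. The Proposed Estimator

We use a penalty that promotes low rank without looking at the diagonal. Label the coordinates by distinct vectors $\ell_j\in\mathbb F_2^{\lceil\log_2d\rceil}$. Each vector $s$ in this space defines a cut $S=\{j:\langle s,\ell_j\rangle=0\}$. There are fewer than $2d$ cuts, and each pair of coordinates is separated by exactly half of them. Let $\mathbb E_S$ denote the average over cuts, and define

$$N(X)=\mathbb E_S\|X_{S,S^c}\|_*.$$

The proposed estimator is

$$\widehat\Sigma\in\arg\min_{X=X^\top}\Big\{\frac1m\|y-\mathcal A(X)\|_1+\sqrt{\frac dm}\,N(X)\Big\}.\tag{2}$$

It does not use $r$, $\kappa$ or the noise level. For comparison, the estimator of [1] is

$$\widehat\Sigma_\lambda\in\arg\min_{X\succeq0}\Big\{\frac1{2m}\|y-\mathcal A(X)\|_2^2+\sum_jp_\lambda(\sigma_j(X))\Big\}.\tag{3}$$

SCAD with parameter $b>2$ and MCP with parameter $b\ge1$ both satisfy

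$$\tfrac12\min\{\lambda t,\lambda^2\}\le p_\lambda(t)\le b\lambda^2.\tag{4}$$

### 2.3. Applications

- **Amplitude jitter.** Let $\xi=\pm(1+\sqrt\kappa\,w)^{1/2}$ with a fair sign and a fixed bounded, standardized $w$. Program (2) needs order $rd$ measurements however small $\kappa>0$ is. The nuclear norm needs order $d^2$ once $\kappa\le r/d$.
- **Random erasures.** Let $\xi$ be zero with probability $p\le1/2$ and a rescaled sign otherwise, so that $\kappa\asymp\nu\asymp p$. Program (2) needs order $rd+p^{-1}\log d$ measurements. The nuclear norm needs at least order $\min\{rd/p,d^2\}$.

## 3. Optimization Algorithm

Problem (2) is a semidefinite program of polynomial size. An error in its objective value simply adds to the quantity $\mathcal E$ in Theorem 3. For random noise of standard deviation $\delta$, we append one correction step. Take $m$ even.

**Algorithm 1** (input: $y$, $\{a_i\}$, $r$, $\kappa$, $\delta$).

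1. Solve (2) on the first $m/2$ measurements to obtain $\widehat\Sigma$.
2. For $i>m/2$, set $\zeta_i=y_i-a_i^\top\widehat\Sigma a_i$. Let $\bar\zeta_i$ be $\zeta_i$ clipped to $[-\omega,\omega]$, where $\omega=\delta\sqrt{m/d}$.
3. Form
$$M=\widehat\Sigma+\frac2m\sum_{i>m/2}\Big[\frac{\bar\zeta_i}2(a_ia_i^\top)^\circ+\frac{\zeta_i}\kappa(a_ia_i^\top-I)^{\rm d}\Big].$$
4. By eigenvalue truncation, output the positive semidefinite matrix $\widetilde\Sigma$ of rank at most $r$ nearest to $M$ in Frobenius norm.

## 4. Main Theories

### 4.1. Backgrounds and Assumptions

**Assumption 1.** *The entries are sub-Gaussian: $\|\xi\|_{\psi_2}\le K$.*

**Assumption 2 (Regular modulus).** *$\kappa>0$ and $\|\xi^2-1\|_{\psi_1}\le K\sqrt\kappa$.*

Assumption 1 is always in force. Assumption 2 is used only where stated. It covers Gaussian entries and amplitude jitter of any size. Positive constants $c,C$ depend only on $K$ and may change between occurrences. In particular, they do not depend on $\kappa$ or $\nu$. We take $d\ge C$ and $1\le r\le d$.

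### 4.2. Statistical Properties

**Theorem 3 (Optimal recovery).** *Let $m\ge Crd$. With probability at least $1-Ce^{-cm}$, statements (a) and (b) hold simultaneously for all symmetric $\Sigma$ and all $\eta$, where*

$$\mathcal E=\frac{\|\eta\|_1}m+\sqrt{\frac dm}\inf_{L=L^\top,\ \operatorname{rank}L\le r}N(\Sigma-L).$$

*(a) $\|(\widehat\Sigma-\Sigma)^\circ\|_F\le C\mathcal E$. This includes the case $\kappa=0$.*

*(b) Under Assumption 2, $\|\widehat\Sigma-\Sigma\|_\kappa\le C\mathcal E$, and hence $\|\widehat\Sigma-\Sigma\|_F\le C\mathcal E/\sqrt\kappa$.*

*For noiseless data, the following also hold.*

*(c) If $m\ge C(rd+\nu^{-1}\log d)$, then with probability at least $1-Ce^{-c\nu m}$, program (2) exactly recovers every sum of a diagonal matrix and a symmetric matrix of rank at most $r$.*

*Conversely, for any $m\le c(rd+\nu^{-1}\log d)$, with probability at least $0.99$ the map $\mathcal A$ is not injective on positive semidefinite matrices of rank at most $r$.*

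No estimator can improve the factor $\kappa^{-1/2}$ in (b), because $\mathbb E\|\mathcal A(e_1e_1^\top-e_2e_2^\top)\|_1\le m\sqrt{2\kappa}$.

**Corollary 4 (Non-convex penalties).** *Assume (4), $\eta=0$ and $m\ge C_b(rd+\nu^{-1}\log d)$, where $C_b$ depends only on $K$ and $b$. With probability at least $1-Ce^{-c\nu m}$, for every $\Sigma\succeq0$ of rank at most $r$, the global minimizers of (3) converge to $\Sigma$ as $\lambda\downarrow0$.*

Convex spectral penalties behave differently. Let $\Sigma_0=r^{-1}\operatorname{diag}(I_r,0)$.

**Theorem 5 (Convex spectral penalties).**

*(a) Let $r\le cd$ and $m\le c\min\{rd/\kappa,d^2\}$, and fix $\tau\in[1-1/d,1]$. With probability at least $0.99$, there is a matrix $X$ with*

$$\mathcal A(X)=\mathcal A(\Sigma_0),\qquad X\Sigma_0=0,\qquad 0\preceq X\preceq I/r,\qquad\operatorname{tr}X=\tau.$$

*(b) Under Assumption 2, if $m\ge C\min\{rd/\kappa,d^2\}$, then with probability at least $1-Ce^{-cm}$, nuclear norm minimization recovers every symmetric matrix of rank at most $r$ from noiseless data.*

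Taking $\tau<1$ shows that $\Sigma_0$ does not minimize the nuclear norm, with or without the constraint $X\succeq0$. For $\tau=1$, the matrix $rX$ is a convex combination of rank-$r$ orthogonal projectors. Hence $\mathcal R(X)\le\mathcal R(\Sigma_0)$ for every convex penalty $\mathcal R$ that depends only on the eigenvalues. No such penalty prefers the truth to $X$, although their ranges are orthogonal.

Now let the $\eta_i$ be i.i.d. $\mathcal N(0,\delta^2)$ and independent of the design. Define the minimax risk of a class as the infimum of all $t$ for which some estimator has squared Frobenius error at most $t$, with probability at least $0.9$, at every matrix in the class. We consider three risks:

- $\mathfrak M$, for positive semidefinite matrices of rank at most $r$;
- $\mathfrak M_\alpha$, for the subclass with $\sigma_r(\Sigma)\ge\alpha$;
- $\mathfrak M^O_\alpha$, for the same subclass when the estimator is told the range of $\Sigma$.

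**Theorem 6 (Minimax and oracle rates).** *Suppose Assumption 2 holds, $r\le d/4$, $m\ge Crd$ and $\alpha\ge C\delta\sqrt{(d+\kappa^{-1}\log d)/m}$. Then*

$$\mathfrak M\asymp\frac{\delta^2}m\Big(rd+\frac r\kappa\log\frac{ed}r\Big),\qquad \mathfrak M_\alpha\asymp\frac{\delta^2}m\Big(rd+\frac r\kappa\Big),$$

*and Algorithm 1 attains both rates. If $r\ge2$, then*

$$\mathfrak M_\alpha^O\asymp\frac{\delta^2}m\Big(r^2+\frac r\kappa\Big),\qquad\text{so that}\qquad\frac{\mathfrak M_\alpha}{\mathfrak M^O_\alpha}\asymp\frac{1+\kappa d}{1+\kappa r}.$$

**Remark 7.** The Gaussian-design rate $\delta^2rd/m$ persists down to $\kappa\asymp d^{-1}\log(ed/r)$. For $\kappa\lesssim1/d$, Algorithm 1 matches the oracle's worst-case rate, because the dominant error is one that the oracle also incurs. For fixed $\kappa$ and $r=o(d)$, no estimator matches it, however large the eigenvalues are. The identity between (3) and the oracle estimator asserted in the proof of [1, Corollary 7] therefore cannot hold in general. That proof decomposes the error into its blocks on the range and on the kernel, and omits the two mixed blocks.

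## 5. Conclusion and Discussion

A small fourth-moment gap is costly for convex spectral penalties. It does not by itself increase the number of measurements needed for recovery, and in noise it contributes only an additive term. Our results concern real entries. The noisy rates and the matching upper bound for the nuclear norm use Assumption 2, and Corollary 4 says nothing about local minimizers. We have not run numerical experiments or optimized constants.

## A. Appendices

### A.1. Technical Lemmata

We use two consequences of the Hanson–Wright inequality [10, Chapter 6]. For a vector $g$ of independent copies of $\xi$ and a fixed matrix $B$,

$$\|g^\top Bg-\operatorname{tr}B\|_{\psi_1}\le C\|B\|_F,\qquad \mathbb P\big(\big|\|Bg\|_2-\|B\|_F\big|>t\|B\|\big)\le2e^{-ct^2}.\tag{5}$$

Under Assumption 2, put $w_j=(a_j^2-1)/\sqrt\kappa$ for a generic sensing vector $a$. Applying (5) to $X^\circ$ and Bernstein's inequality to $\sum_jX_{jj}w_j$ gives

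$$\|a^\top Xa\|_{\psi_1}\le C\|X\|_\kappa.\tag{6}$$

**Lemma 8.** *For symmetric $\Delta$ and symmetric $L$ of rank at most $r$,*

$$\tfrac14\|\Delta^\circ\|_*\le N(\Delta)\le\|\Delta\|_*,\qquad N(L)\le\tfrac12\sqrt r\|L^\circ\|_F,$$
$$N(L+\Delta)\ge N(L)+N(\Delta)-\sqrt r\|\Delta^\circ\|_F.$$

*Proof.* Keep only the blocks $(S,S^c)$ and $(S^c,S)$ of $\Delta$. The resulting matrix has nuclear norm $2\|\Delta_{S,S^c}\|_*$, and its average over $S$ is $\Delta^\circ/2$. This proves the first inequality. The second holds because submatrices have smaller nuclear norm.

Next, $\mathbb E_S\|\Delta_{S,S^c}\|_F^2=\|\Delta^\circ\|_F^2/4$, and each block $B=L_{S,S^c}$ has rank at most $r$. This gives the bound on $N(L)$. For $E=\Delta_{S,S^c}$, Mirsky's inequality yields

$$\|B+E\|_*\ge\sum_j|\sigma_j(B)-\sigma_j(E)|\ge\|B\|_*+\|E\|_*-2\sqrt r\|E\|_F.$$

Averaging over $S$ finishes the proof. □

Define the seminorm $\Gamma(\Delta)=m^{-1}\|\mathcal A(\Delta)\|_1+\sqrt{d/m}\,N(\Delta)$.

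**Lemma 9.** *If $m\ge Cd$, then with probability at least $1-Ce^{-cm}$, all symmetric $\Delta$ satisfy $\|\Delta^\circ\|_F\le C\Gamma(\Delta)$. Under Assumption 2, they also satisfy $\|\Delta\|_\kappa\le C\Gamma(\Delta)$.*

*Proof.* Normalize $\|\Delta^\circ\|_F=1$. By Lemma 8, it suffices to consider $\|\Delta^\circ\|_*\le\epsilon\sqrt{m/d}$ for a small constant $\epsilon$. The diagonal of $\Delta$ is unrestricted.

Choose a cut with $\|\Delta_{S,S^c}\|_F\ge1/2$. Write $a=(x,z)$ accordingly and put $f(x,z)=a^\top\Delta a$. For independent copies $x',z'$,

$$f(x,z)-f(x',z)-f(x,z')+f(x',z')=2(x-x')^\top\Delta_{S,S^c}(z-z').$$

The right side has second moment at least $4$ and, by (5), fourth moment at most $C$. By the Paley–Zygmund inequality, its modulus exceeds $1$ with probability at least $c$. The four terms on the left have the same law, so $\mathbb P(|f|\ge1/4)\ge c/4$. Thus $\mathbb E\phi(f)\ge2c_1$ for $\phi(t)=\min\{|t|,1\}$ and a constant $c_1>0$.

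Put $t=a^\top\Delta^\circ a$ and $v=a^\top\Delta^{\rm d}a$. Let $\bar v$ be $v$ clipped to $[-\rho-1,\rho+1]$, and set

$$g_\Delta(a)=\phi(t+\bar v)-\phi(t/\rho)\in[-1,1].$$

If $|t|\le\rho$, then $\phi(t+\bar v)=\phi(t+v)$. Hence $|\phi(t+\bar v)-\phi(f)|\le\phi(t/\rho)$ always. It follows that $g_\Delta\le|f|$, and that $\mathbb Eg_\Delta\ge2c_1-2\sqrt2/\rho\ge c_1$ for a large constant $\rho$.

Let $\varepsilon_i$ be independent signs. By (5), Bernstein's inequality and a $1/4$-net of the sphere,

$$\mathbb E\Big\|\frac1m\sum_i\varepsilon_i(a_ia_i^\top)^\circ\Big\|\le C\sqrt{d/m}.$$

So the functions $t$ have Rademacher complexity at most $C\epsilon$. Also,

$$\bar v=\int_{-\rho-1}^{\rho+1}\mathbf 1\{v>u\}\,du-\rho-1.$$

The sets $\{v>u\}$ are half-spaces in the variables $(a_j^2)_j$ and have VC dimension at most $d+1$. So the functions $\bar v$ have Rademacher complexity at most $C\sqrt{d/m}$ [10, Section 8.3]. Symmetrization and contraction give

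$$\mathbb E\sup_\Delta\Big(\mathbb Eg_\Delta-\frac1m\sum_ig_\Delta(a_i)\Big)\le C\big(\epsilon+\sqrt{d/m}\big)\le c_1/4.$$

By the bounded differences inequality, the supremum is at most $c_1/2$ with probability at least $1-e^{-cm}$. On this event $m^{-1}\|\mathcal A(\Delta)\|_1\ge c_1/2$, which proves the first claim.

For the second claim, normalize $\|\Delta\|_\kappa=1$, restrict $\|\Delta^\circ\|_*$ as before, and use $g_\Delta=\phi(f)$. Its mean is at least $c$ by (6) and Paley–Zygmund. By (1), $v$ is a linear form in $(1,w_1,\dots,w_d)$ with coefficient norm at most one. These forms have Rademacher complexity at most $\sqrt{(d+1)/m}$, and the same argument applies. □

**Lemma 10.** *If $m\ge C(d+\nu^{-1}\log d)$, then $\mathcal A$ is injective on diagonal matrices with probability at least $1-Ce^{-c\nu m}$.*

*Proof.* Let $v\in\mathbb R^d$ have support of size $s$, and put $Z=\sum_jv_ja_j^2$. Resample $t=\min\{s,\lceil1/(2\nu)\rceil\}$ coordinates in the support. With probability $t\nu(1-\nu)^{t-1}\ge t\nu/2$, exactly one square changes, and then $Z$ changes. Therefore

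$$\mathbb P(Z\ne0)\ge t\nu/4\ge q_s:=\min\{1,s\nu\}/8.$$

Fix a set $S$ of size $s$ and reveal the rows of $(a_{ij}^2)_{i\le m,\,j\in S}$ one at a time. While the current kernel contains a vector of full support, the next row lowers its dimension with conditional probability at least $q_s$. Since $mq_s\ge2s$, such a vector survives all rows with probability at most $\mathbb P(\operatorname{Bin}(m,q_s)<s)\le e^{-mq_s/8}$. Summing over $S$ bounds the failure probability by

$$2^de^{-m/64}+\sum_{s\ge1}(de^{-\nu m/64})^s\le Ce^{-c\nu m}.\qquad\square$$

**Lemma 11 (Interpolation).** *Let $R_1,R_2$ be fixed matrices with $n$ orthonormal columns. Let $u_i=R_1^\top g_i$ and $v_i=R_2^\top h_i$ for $i\le m$, where all entries of the $g_i,h_i$ are independent copies of $\xi$. If $m\le cn^2$, then with probability at least $1-Ce^{-cn}$, every $z\in\mathbb R^m$ admits a matrix $W$ with*

$$u_i^\top Wv_i=z_i\quad(i\le m),\qquad\|W\|\le\frac Cn\max\Big\{\|z\|_\infty,\frac{\|z\|_2}{\sqrt n}\Big\}.$$

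*Proof.* We may take $n$ large. Let $U,V$ have columns $u_i,v_i$. For $q\in\mathbb R^m$, put $Q=\operatorname{diag}(q)$ and $Y(q)=UQV^\top$. The norm dual to the maximum above is

$$|q|_\diamond=\min_{q=q'+q''}\big(\|q'\|_1+\sqrt n\|q''\|_2\big).$$

The compact convex set $\{(u_i^\top Wv_i)_i:\|W\|\le1\}$ has support function $\|Y(q)\|_*$. It therefore suffices to prove

$$\|Y(q)\|_*\ge cn|q|_\diamond\quad\text{for all }q.\tag{7}$$

By (5), fixed matrices $A,B$ satisfy

$$\mathbb P\big(\big|\|AV^\top B\|_F-\|A\|_F\|B\|_F\big|>t\|A\|\|B\|\big)\le2e^{-ct^2},\tag{8}$$

and likewise for $U$. Also, all $\|u_i\|_2^2$ and $\|v_i\|_2^2$ lie in $[n/2,2n]$ outside an event of probability $Ce^{-cn}$. Steps 1 and 2 use these bounds. Let $k=\lfloor\theta n\rfloor$ for a small constant $\theta$. Write $q=q^{\rm h}+q^{\rm t}$, where $q^{\rm h}$ holds the $k$ entries of largest modulus.

*Step 1: an upper bound.* Fix $q$ and condition on $U$. Let $P$ project onto the row space of $UQ$, which has dimension at most $n$. By (8), with probability at least $1-2e^{-cn^2}$,

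$$\|Y(q)\|_*\le\|UQ\|_F\|PV^\top\|_F\le\sqrt{2n}\,\|q\|_2\cdot2n.$$

A $1/2$-net of size $5^m$ makes this uniform in $q$, up to a factor of two. Since also $\|Y(q)\|_*\le2n\|q\|_1$, we obtain

$$\|Y(q)\|_*\le C_1n|q|_\diamond\quad\text{for all }q.\tag{9}$$

*Step 2: the largest entries.* Consider distinct indices $i_1,\dots,i_l$ with $l\le k$. Let $\alpha_j$ be the length of the projection of $u_{i_j}$ onto the span of its predecessors. Define $\beta_j$ in the same way from the $v_{i_j}$. By (5), conditionally on the predecessors, $\mathbb E\exp(c_0(\alpha_j^2+\beta_j^2))\le e^{Ck}$. Hence

$$\sum_{j\le l}(\alpha_j^2+\beta_j^2)\le ln/8\tag{10}$$

fails with probability at most $\exp(l(Ck-c_0n/8))$. There are at most $m^l$ tuples of length $l$. For small $\theta$, (10) thus holds for all tuples with probability at least $1-Ce^{-cn}$.

Order the support of $q^{\rm h}$ by decreasing modulus, with signs $s_j$. Let $\hat u_j,\hat v_j$ be the Gram–Schmidt vectors of the two sequences, taken to be zero at a degenerate step. Then $B=\sum_js_j\hat u_j\hat v_j^\top$ has norm at most one, and

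$$s_ju_{i_j}^\top Bv_{i_j}\ge\sqrt{(\|u_{i_j}\|_2^2-\alpha_j^2)(\|v_{i_j}\|_2^2-\beta_j^2)}-\alpha_j\beta_j\ge\frac n2-2(\alpha_j^2+\beta_j^2).$$

By (10), the first $l$ of these numbers sum to at least $ln/4$. Summation by parts gives

$$\|Y(q^{\rm h})\|_*\ge\langle B,Y(q^{\rm h})\rangle\ge\frac n4\|q^{\rm h}\|_1\quad\text{for all }q.\tag{11}$$

*Step 3: the remaining entries.* We first prove a claim. Suppose $\|A\|\le1$ and $F^2:=\|A\|_F^2\ge\epsilon n$. Then, for some $\epsilon'>0$ depending only on $\epsilon$ and $K$, with probability at least $1-4e^{-\epsilon'n^2}$ the matrix $AV^\top$ has at least $\epsilon'n$ singular values exceeding $F/2$.

Indeed, (8) gives $\|AV^\top\|_F^2\ge3nF^2/4$ with probability at least $1-2e^{-c\epsilon n^2}$. Apply (8) also to a $1/2$-net, of size $5^{nj}$, of the spectral unit ball of $n\times j$ matrices. With probability at least $1-2e^{-nj}$,

$$\sum_{l\le j}\sigma_l^2(AV^\top)\le4\big(F\sqrt j+C\sqrt{nj}\big)^2\le C_\epsilon jF^2.$$

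Take $j=\lfloor n/(4C_\epsilon)\rfloor$. The remaining singular values number at most $n$ and have squared sum at least $nF^2/2$. So $\sigma_j^2\ge F^2/2$, proving the claim.

Now fix $q$ with $q^{\rm t}\ne0$, and let $\mu$ be its $k$-th largest modulus. The matrix $A=\operatorname{diag}(\min\{|q_i|/\mu,1\})$ satisfies

$$\|A\|\le1,\qquad\|A\|_F^2\ge k,\qquad\mu\|A\|_F\ge\|q^{\rm t}\|_2,\qquad Q^2\succeq\mu^2A^2.$$

The claim, applied to $U$, yields a projector $P$ of rank at least $cn$ with $QU^\top UQ\succeq\frac14\|q^{\rm t}\|_2^2P$. Then $Y(q)^\top Y(q)\succeq\frac14\|q^{\rm t}\|_2^2\,VPV^\top$. Condition on $U$ and apply the claim to $PV^\top$. For this fixed $q$, with probability at least $1-Ce^{-cn^2}$,

$$\|Y(q)\|_*\ge cn^{3/2}\|q^{\rm t}\|_2.\tag{12}$$

This inequality is trivial if $q^{\rm t}=0$.

*Step 4: conclusion.* Whenever (12) holds, (9) and (11) give

$$\frac n4\|q^{\rm h}\|_1\le\|Y(q)\|_*+C_1n^{3/2}\|q^{\rm t}\|_2\le C\|Y(q)\|_*.$$

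Together with (12), this gives $\|Y(q)\|_*\ge c_2n|q|_\diamond$. The unit sphere of $|\cdot|_\diamond$ has a $c_2/(2C_1)$-net of size $e^{Cm}$. For $m\le cn^2$ with $c$ small, a union bound gives (12) on the whole net. Then (9) extends the lower bound to all $q$, proving (7). □

### A.2. Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* Let $\Delta=\widehat\Sigma-\Sigma$. For any symmetric $L$ of rank at most $r$, Lemma 8 and the triangle inequality give

$$N(\widehat\Sigma)\ge N(\Sigma)+N(\Delta)-\sqrt r\|\Delta^\circ\|_F-2N(\Sigma-L).$$

Compare the objective (2) at $\widehat\Sigma$ and at $\Sigma$, and then apply Lemma 9:

$$\Gamma(\Delta)\le2\mathcal E+\sqrt{rd/m}\,\|\Delta^\circ\|_F\le2\mathcal E+\tfrac12\Gamma(\Delta).$$

Thus $\Gamma(\Delta)\le4\mathcal E$. Parts (a) and (b) follow from Lemma 9, (1) and $\kappa\le C$. In (c) we have $\mathcal E=0$, so $\Delta$ is diagonal and $\mathcal A(\Delta)=0$. Lemma 10 gives $\Delta=0$.

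For the converse, positive semidefinite matrices of rank $r$ form a manifold of dimension $rd-r(r-1)/2\ge rd/2$. If $m<rd/2$, invariance of domain excludes injectivity. Otherwise the hypothesis, with $c$ small, forces $m\le(\log d)/(4\nu)$ and $\nu\le1/2$. The variable $\xi^2$ then has an atom of mass at least $\mathbb P(\xi^2=\xi'^2)=1-\nu$. Independently for each $j$, the column $(a_{ij}^2)_{i\le m}$ is constantly equal to this atom with probability at least $e^{-2\nu m}\ge d^{-1/2}$. With probability at least $0.99$ this happens for two columns $j\ne l$, and then $\mathcal A(e_je_j^\top)=\mathcal A(e_le_l^\top)$. □

*Proof of Corollary 4.* Let $\Delta=\widehat\Sigma_\lambda-\Sigma$. The objective (3) at $\Sigma$ is at most $br\lambda^2$. Hence $m^{-1}\|\mathcal A(\Delta)\|_1\le\sqrt{2br}\,\lambda$. By (4), at most $2br$ eigenvalues of $\widehat\Sigma_\lambda$ exceed $\lambda$. The others have sum at most $2br\lambda$ and squared sum at most $2br\lambda^2$.

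Splitting $\widehat\Sigma_\lambda$ accordingly, Lemma 8 gives $N(\Delta)\le C_b'(\sqrt r\|\Delta^\circ\|_F+r\lambda)$. Lemma 9 and $m\ge C_brd$ then give $\Gamma(\Delta)\le C_b''\sqrt r\,\lambda$. On the event of Lemma 10, $\Gamma$ is a norm, so $\Delta\to0$. □

### A.3. Proof of Theorem 5

*Proof of (a).* The measurements of $\Sigma_0$ are mostly close to one. We fit the exceptional ones exactly, approximate the rest by a multiple of a projector, and remove the residual using Lemma 11.

Let $n=\lfloor(d-r)/2\rfloor$. Let $b_i=(g_i,h_i)\in\mathbb R^n\times\mathbb R^n$ consist of the $2n$ coordinates of $a_i$ after the first $r$. We construct $X$ on these coordinates, which ensures $X\Sigma_0=0$. Fix a small constant $\gamma$. The constant $c$ in the theorem is chosen afterwards, so that the failure probabilities below total at most $0.01$.

The values $y_i=r^{-1}\sum_{j\le r}a_{ij}^2$ are independent of the $b_i$, and $\mathbb E\|y-\mathbf 1\|_2^2=m\kappa/r$. By Markov's inequality and (5), we may assume

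$$\|y-\mathbf 1\|_2^2\le\gamma^3n,\qquad\max_iy_i\le\gamma n/r.$$

Condition on $y$, and let $H=\{i:|y_i-1|>\gamma\}$. Then $|H|\le\gamma n$, $\|y_H\|_1\le2\gamma n$ and $\|y_H\|_2\le2\sqrt{\gamma n}$.

Let $B$ be the $2n\times|H|$ matrix with columns $b_i$, $i\in H$. For small $\gamma$, we have $B^\top B\succeq nI$ with probability at least $1-2e^{-cn}$ [10, Theorem 4.6.1]. Condition on such a $B$ and put

$$G=B(B^\top B)^{-1},\qquad X_1=G\operatorname{diag}(y_H)G^\top\succeq0,$$

with $X_1=0$ if $H$ is empty. Then $b_i^\top X_1b_i=y_i$ for $i\in H$. Since $\|G\|^2\le1/n$,

$$\operatorname{tr}X_1\le2\gamma,\qquad\|X_1\|\le\gamma/r,\qquad\|X_1\|_F\le n^{-1/2}.$$

Let $n'=\lceil n/2\rceil$. Choose $R_1,R_2\in\mathbb R^{n\times n'}$ with orthonormal columns such that $R_1^\top g_i=R_2^\top h_i=0$ for all $i\in H$. Set

$$X_2=X_1+\beta\operatorname{diag}(R_1R_1^\top,R_2R_2^\top),\qquad\beta=\frac{\tau-\operatorname{tr}X_1}{2n'}\in\Big[\frac1{4n'},\frac1{2n'}\Big].$$

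Thus $\operatorname{tr}X_2=\tau$ and $\|X_2\|_F\le C/\sqrt n$. For $i\notin H$, the $b_i$ are still independent with their original law, and the residuals are

$$z_i=y_i-b_i^\top X_2b_i=(y_i-1)+(1-\tau)-(b_i^\top X_2b_i-\tau).$$

By (5), the last term has $\psi_1$-norm at most $C/\sqrt n$. A union bound and Markov's inequality give $\|z\|_\infty\le3\gamma$ and $\|z\|_2\le3\gamma\sqrt n$, except with probability $2me^{-c\gamma\sqrt n}+Cm/(\gamma n)^2$.

Lemma 11 is uniform in $z$, so it applies to these residuals. It provides $W$ with $2g_i^\top R_1WR_2^\top h_i=z_i$ for $i\notin H$, and with $\|W\|\le C\gamma/n'\le\beta$ when $\gamma$ is small. Define

$$X=X_1+\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix}\begin{pmatrix}\beta I&W\\W^\top&\beta I\end{pmatrix}\begin{pmatrix}R_1&0\\0&R_2\end{pmatrix}^{\!\top}.$$

This matrix is positive semidefinite, has trace $\tau$, and matches every measurement. Finally, $\|X\|\le\gamma/r+1/n'\le1/r$. □

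*Proof of (b).* Let $\Delta$ be the error of a minimizer, so that $\mathcal A(\Delta)=0$. Mirsky's inequality, as in Lemma 8, gives $\|\Delta\|_*\le2\sqrt r\|\Delta\|_F$. By Lemma 8 and (1),

$$N(\Delta)\le\min\{\|\Delta\|_*,\sqrt d\|\Delta^\circ\|_F\}\le C\sqrt{\min\{r/\kappa,d\}}\;\|\Delta\|_\kappa.$$

Lemma 9 now gives $\|\Delta\|_\kappa\le\frac12\|\Delta\|_\kappa$, so $\Delta=0$. □

### A.4. Proof of Theorem 6

*Error before truncation.* By Theorem 3(b), $\|\Sigma-\widehat\Sigma\|_\kappa\le C\delta$ with probability at least $1-Ce^{-cm}$. Condition on a first half of the data for which this holds. Then (6) gives $\|\zeta_i\|_{\psi_1}\le C\delta$. Direct expansion shows that

$$\mathbb E[\zeta\,(aa^\top)^\circ]=2(\Sigma-\widehat\Sigma)^\circ,\qquad\mathbb E[\zeta\,(aa^\top-I)^{\rm d}]=\kappa(\Sigma-\widehat\Sigma)^{\rm d}.$$

So $M$ would be unbiased for $\Sigma$ without clipping. Put $F=M-\Sigma$.

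For a unit vector $x$, the variable $\chi=x^\top(aa^\top)^\circ x$ has $\psi_1$-norm at most $C$. Therefore

$$|\mathbb E(\zeta-\bar\zeta)\chi|\le\frac{\mathbb E\zeta^2|\chi|}\omega\le\frac{C\delta^2}\omega,\qquad\mathbb E|\bar\zeta\chi|^l\le l!\,C^l\delta^2\omega^{l-2}\quad(l\ge2).$$

Bernstein's inequality and a $1/4$-net give, with probability at least $1-2e^{-d}$,

$$\|F^\circ\|\le C\Big(\frac{\delta^2}\omega+\delta\sqrt{\frac dm}+\frac{\omega d}m\Big)\le C\delta\sqrt{\frac dm}.\tag{13}$$

Each $\sqrt\kappa F_{jj}$ is a centered average of $m/2$ copies of $\zeta w_j$, and $\|\zeta w_j\|_{L_p}\le Cp^2\delta$. Rosenthal's inequality for independent centered variables [14, Chapter 15] states that

$$\Big\|\sum_iZ_i\Big\|_{L_p}\le C\sqrt p\Big(\sum_i\mathbb EZ_i^2\Big)^{1/2}+Cp\Big(\sum_i\mathbb E|Z_i|^p\Big)^{1/p}.$$

Put $s=\delta/\sqrt{m\kappa}$. For $4\le p\le4\log(ed)$, using $m\ge d$, we obtain

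$$\|F_{jj}\|_{L_p}\le Cs\big(\sqrt p+p^3m^{-1/4}\big)\le Cs\sqrt p.$$

Let $D^2$ be the sum of the $2r$ largest values of $F_{jj}^2$. Hölder's inequality gives $D^2\le(2r)^{1-2/p}(\sum_j|F_{jj}|^p)^{2/p}$. Let $U$ be an orthonormal basis of the range of $\Sigma$. Apply Markov's inequality with $p=4\log(ed/r)$, with $p=4\log(ed)$, and with second moments, respectively. With probability at least $0.95$,

$$D\le Cs\sqrt{r\log(ed/r)},\qquad\|F^{\rm d}\|\le Cs\sqrt{\log d},\qquad\|F^{\rm d}U\|_F\le Cs\sqrt r.\tag{14}$$

*Upper bounds.* The error $\Delta=\widetilde\Sigma-\Sigma$ has rank at most $2r$. Since $\widetilde\Sigma$ is at least as close to $M$ as $\Sigma$ is,

$$\|\Delta\|_F^2\le2\langle F,\Delta\rangle\le2\sqrt{2r}\,\|F^\circ\|\|\Delta\|_F+2\langle F^{\rm d},\Delta\rangle.\tag{15}$$

Von Neumann's trace inequality gives $\langle F^{\rm d},\Delta\rangle\le D\|\Delta\|_F$. With (13) and (14), this proves the upper bound on $\mathfrak M$.

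Suppose now that $\sigma_r(\Sigma)\ge\alpha$. By (13) and (14), $\|F^\circ\|+\|F^{\rm d}\|\le\alpha/8$. By Weyl's inequality, the nonzero eigenvalues of $\widetilde\Sigma$ exceed $\alpha/2$, so $\widetilde\Sigma\preceq(2/\alpha)\widetilde\Sigma^2$. Let $P=UU^\top$ and $P^\perp=I-P$. The matrix $P^\perp\Delta P^\perp=P^\perp\widetilde\Sigma P^\perp$ is positive semidefinite, with trace at most $(2/\alpha)\|\Delta P^\perp\|_F^2$. Decomposing $\Delta=P\Delta+P^\perp\Delta P+P^\perp\Delta P^\perp$ gives

$$\langle F^{\rm d},\Delta\rangle\le2\|F^{\rm d}U\|_F\|\Delta\|_F+\tfrac14\|\Delta\|_F^2.$$

Substitution in (15) proves the upper bound on $\mathfrak M_\alpha$.

An oracle can form $M$ without clipping and output $PMP$. For columns $u_k,u_l$ of $U$, the variable $u_k^\top(M-\Sigma)u_l$ is then centered. By Cauchy–Schwarz, (5) and Assumption 2, its variance is at most

$$\frac{C\delta^2}m\Big(1+\frac1\kappa\sum_jU_{jk}^2U_{jl}^2\Big).$$

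Sum over $k,l$ and use $\sum_jP_{jj}^2\le r$. Markov's inequality gives the upper bound on $\mathfrak M^O_\alpha$.

*Lower bounds.* The Kullback–Leibler divergence between the laws of the data under $\Sigma$ and $\Sigma'$ is $m\|\Sigma-\Sigma'\|_\kappa^2/(2\delta^2)$. Suppose $J\ge2$ matrices have pairwise squared Frobenius distances at least $t$ and pairwise divergences at most $(\log J)/10$. Fano's inequality, or Pinsker's inequality when $J=2$, then shows that the risk is at least $t/4$.

We use four families. Sign patterns of length $l$ are drawn from a Varshamov–Gilbert code with $\log J\ge cl$ and pairwise Hamming distances at least $cl$. All divergences are computed from (1).

1. Take
$$\begin{pmatrix}\sigma I_r&B^\top\\B&BB^\top/\sigma\end{pmatrix},\qquad B\in\{\pm h\}^{(d-r)\times r},\qquad h^2=c\delta^2/m.$$
These matrices are positive semidefinite of rank $r$, with $r$-th eigenvalue at least $\sigma$. As $\sigma\to\infty$, their differences converge to off-diagonal matrices. For large $\sigma$, the divergences are at most $Cmh^2rd/\delta^2$ and the squared distances are at least $ch^2rd$. Hence $\mathfrak M\ge\mathfrak M_\alpha\ge c\delta^2rd/m$.

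2. Take $h\operatorname{diag}(\mathbf 1_S)$ with $|S|=r$ and $h^2=c\delta^2\log(ed/r)/(m\kappa)$. There is a family of such sets with $\log J\ge cr\log(ed/r)$ and pairwise symmetric differences at least $r/2$ [15, Lemma 4.10]. The traces agree, so the divergences are at most $m\kappa h^2r/\delta^2$. Hence $\mathfrak M\ge c\delta^2r\log(ed/r)/(m\kappa)$.

3. For $r\ge2$, take $\sigma I_r+h\operatorname{diag}(\varepsilon_1,-\varepsilon_1,\varepsilon_2,-\varepsilon_2,\dots)$ on the first $r$ coordinates. Use $\lfloor r/2\rfloor$ signs, a final zero if $r$ is odd, $h^2=c\delta^2/(m\kappa)$ and $\sigma$ large. The ranges and traces agree, and the divergences are at most $2m\kappa h^2r/\delta^2$. Hence $\mathfrak M_\alpha\ge\mathfrak M_\alpha^O\ge c\delta^2r/(m\kappa)$.

4. For $r\ge2$, take $\sigma I_r+B$ on the first $r$ coordinates, with $\sigma$ large. Here $B$ is symmetric, with zero diagonal and off-diagonal entries $\pm h$, and $h^2=c\delta^2/m$. The ranges agree, and the divergences are at most $4mh^2r^2/\delta^2$. Hence $\mathfrak M_\alpha^O\ge c\delta^2r^2/m$.

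These families prove the lower bound on $\mathfrak M$ for all $r$, and those on $\mathfrak M_\alpha$ and $\mathfrak M^O_\alpha$ for $r\ge2$. □

**Scope at rank one.** In Theorem 6, the two-sided rate for $\mathfrak M_\alpha$, like that for $\mathfrak M^O_\alpha$, is asserted only for $r\ge2$. For $r=1$ the third family is unavailable, and the proof gives $c\delta^2d/m\le\mathfrak M_\alpha\le C\delta^2(d+1/\kappa)/m$. The rate for $\mathfrak M$, Theorems 3 and 5, and Corollary 4 all hold at rank one as stated.
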